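# A perceptron convergence theorem for binary weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study straight-through training of binary weights with the hinge loss. The rule keeps real latent weights and predicts with their signs. Whenever an example has insufficient margin, it adds that example and Gaussian noise to the latent weights. For any $n$ points in $[-1,1]^d$, presented in any adaptive order, we prove that the rule reaches every margin that lies below the optimum over the real cube by some
$$\Delta\ge C\sqrt{\min\{n,d\}\log(2+n/d)}.$$
From zero initialization it makes $O(d^2/\Delta^2)$ updates in expectation, which matches Novikoff's bound for real weights. No algorithm can guarantee a gap of smaller order, and the theorem is false if the noise is removed. It follows that this local rule stores a linear number of random patterns using linearly many updates. The result extends to multi-bit weights and to two-layer leaky ReLU networks. The proof represents training by update counts and uses them to bound the number of sign changes for all presentation orders at once.

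## 1 Introduction

The perceptron convergence theorem states that a rule which corrects one mistake at a time finds a separator after a number of updates controlled by the margin (Novikoff, 1962). The standard adaptation to weights in $\{-1,1\}$ accumulates the updates in a latent vector and predicts with its signs. It is known as the clipped perceptron in neuroscience, and as BinaryConnect or the straight-through estimator in deep learning (Courbariaux et al., 2015).

Novikoff's proof does not apply to this rule, since the vector that detects a mistake differs from the vector that is corrected. Baldassi et al. (2007) pointed out the lack of a convergence theorem for weights with finitely many states. They sought an example-by-example rule that stores a number of random patterns proportional to the number of binary weights. In their simulations the clipped perceptron took exponential time, while a rule derived from belief propagation succeeded. The difficulty is one of scale. Taking signs can rotate the latent vector by a constant angle, whereas the angular margin in this regime is of order $d^{-1/2}$.

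### 1.1 Contributions and related work

We prove a convergence theorem for arbitrary bounded data. Up to a constant, it holds down to the smallest margin that guarantees the existence of a binary solution.

Our starting point is the analysis of benign overfitting by George et al. (2023). They observe that under the hinge loss the weights are determined by how many updates each point has contributed. They then prove termination through inequalities that bound these counts in terms of one another. Their weights are real, and their inequalities rely on nearly orthogonal data. We keep the representation by counts and the self-bounding argument. In place of near orthogonality, we use the fact that there are far fewer count vectors than update sequences.

One line of earlier work analyzes learning rules for discrete weights. Senn and Fusi (2005) prove convergence of a stochastic rule given a fixed normalized margin. As Baldassi et al. (2007) note, this does not cover a growing number of random patterns. Li et al. (2017) bound the error of BinaryConnect up to a floor set by the rounding error, and Bai et al. (2019) show that it can oscillate forever. Jeong et al. (2025) prove recovery of a binary teacher on Gaussian inputs, using $O(d^2)$ samples for the averaged iterate and $O(d^4)$ for the iterates themselves. Ying (2026) treats binary activations. Two recent preprints (arXiv:2612.41547, arXiv:2612.38260) study when straight-through training comes to rest and how it behaves in wide low-bit networks. We know of no earlier mistake bound for such a rule at the optimal margin scale.

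A second line constructs binary solutions using access to the whole sample. Discrepancy theory shows that any point of the cube can be rounded at the cost displayed in the abstract (Spencer, 1985; Lovász et al., 1986), and this can be done in polynomial time (Bansal, 2010; Lovett and Meka, 2015). For random patterns, algorithms at linear density were given by Kim and Roche (1998), Abbe et al. (2022), Li et al. (2025) and Jo and Lee (2026). These fix the weights in stages, or round the solution of a linear program. Thus the existence of our solutions is known. Our contribution is that a perceptron rule finds them, with the classical number of updates.

1. **Convergence:** Theorem 3.1 bounds the number of updates for every bounded sample, initialization and presentation order. For binary weights it allows every step size.
2. **Sharpness:** Theorem 3.4 shows that the margin condition is optimal for binary weights, and that the noise cannot be deleted.
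3. **Storage and networks:** Corollary 3.5 gives linear storage capacity for random patterns. Theorem 3.6 extends the width-independent bound of Brutzkus et al. (2018) for leaky ReLU networks to binary weights.

Several ingredients come from elsewhere. For binary weights, the rule is follow-the-leader with random-walk perturbations, which Devroye et al. (2013) analyzed against an oblivious adversary. Here each example is selected after the perturbed prediction is known. Our potential is of the kind used by Grove et al. (2001), and its one-step expansion is a discrete Tanaka formula. Dadush et al. (2022) used the small number of order-independent iterates to obtain partial colorings. The cancellation we exploit is related to the estimates of Davie (2007) for Brownian averages.

## 2 Preliminaries

### 2.1 Data model

The sample $(x_i,y_i)_{i=1}^n\subset[-1,1]^d\times\{-1,1\}$ is arbitrary. Define
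$$\gamma(w)=\min_{i\in[n]}y_i\langle w,x_i\rangle,\qquad \gamma^*=\max_{w\in[-1,1]^d}\gamma(w),$$
$$D=D(n,d)=\sqrt{\min\{n,d\}\log(2+n/d)}.$$

### 2.2 Quantization, optimization and initialization

For an integer $q\ge1$, let $\theta_r=-1+(2r-1)/q$ for $r\in[q]$, and set
$$Q(h)=\frac1q\sum_{r=1}^q\operatorname{sgn}(h-\theta_r),\qquad \operatorname{sgn}(0)=1.$$
This map rounds to the grid $\{-1,-1+2/q,\dots,1\}$ and acts coordinatewise on vectors. Binary weights correspond to $q=1$, and $b$-bit weights to $q=2^b-1$.

Fix a target margin $\kappa\in\mathbb R$, a step size $\eta>0$ and an initial vector $h^{(0)}\in\mathbb R^d$. The weights after $t$ updates are $w^{(t)}=Q(h^{(t)})$. Point $i$ is *violated* if $y_i\langle w^{(t)},x_i\rangle\le\kappa$. As long as a violated point exists, one such point $i_t$ is selected and
$$h^{(t+1)}=h^{(t)}+\eta\big(y_{i_t}x_{i_t}+g^{(t)}\big),\qquad g^{(t)}\sim\mathcal N(0,I_d).\tag{1}$$
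This is a noisy straight-through step on the hinge loss $\max\{0,\kappa-y_i\langle w,x_i\rangle\}$.

The selection may depend on the entire past, including the latent weights. Formally, there is a filtration $(\mathcal F_t)$ such that $i_t$ is $\mathcal F_t$-measurable, while $g^{(t)}$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. This covers cyclic, random and greedy presentation. We write $\tau$ for the total number of updates.

### 2.3 Notation

Let $a_i=y_ix_i$ and $z^{(t)}=h^{(t)}/\eta$. Let $T_i(t)$ count the updates made by point $i$ before time $t$. Unrolling (1) gives
$$z^{(t)}=z^{(0)}+\sum_{i=1}^nT_i(t)\,a_i+\sum_{s<t}g^{(s)}.\tag{2}$$

Let $p_v$ be the density of $\mathcal N(0,v)$, and define
$$P_v(x)=\frac1q\sum_{r=1}^qp_v(x-\theta_r/\eta).$$
Thus $\sum_jP_2(z_j)$ is a smoothed, normalized count of the coordinates lying within about one step of a threshold. We set $\chi=0$ if $q=1$ and $\chi=1$ otherwise. Powers of two include $1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

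## 3 Results

Each update makes progress $\Delta$ towards the best real separator and loses an amount comparable to the number of signs it changes. Suppose the order of the updates were fixed in advance. After $N$ updates the noise would have spread each latent coordinate over a range $\sqrt N$, so about $d/\sqrt N$ signs would change per step. Progress would then dominate once $N\gg d^2/\Delta^2$.

However, the order depends on the noise, and it can steer coordinates towards zero. We show that this changes the estimate by only a constant factor under the following condition.

**Assumption 1.** For a sufficiently large constant $C$ and a sufficiently small constant $c$, we have $\Delta\ge CD(n,d)/q$. If $q\ge2$, then also $\eta\le c\Delta/d$.

The proof has four steps, and the appendices give them in full.

1. Reduce termination to a bound on the time that latent coordinates spend near a threshold.
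2. Split this time into dyadic scales, where scale $L$ needs the update counts only once every $L$ steps.
3. Bound each scale over all possible counts, in terms of the same occupation time.
4. Solve the resulting inequality to obtain a bound on the updates that is independent of the training horizon.

### 3.1 Convergence

**Theorem 3.1.** *Let Assumption 1 hold and let $\kappa\le\gamma^*-\Delta$. For every selection rule the following hold.*

1. *Training terminates almost surely, and $\gamma(w^{(\tau)})>\kappa$. In particular, the final quantized weights have zero hinge loss.*
2. *The number of updates satisfies*
$$\mathbb E\tau\le \frac{Cd^2}{q^2\Delta^2}+\frac{4\|h^{(0)}\|_1+2\chi d}{\eta\Delta}.\tag{3}$$

For $q=1$, $h^{(0)}=0$ and $\kappa=0$, the theorem gives $Cd^2/(\gamma^*)^2$ expected mistakes whenever $\gamma^*\ge CD$. This is Novikoff's bound for inputs and a separator of Euclidean norm $\sqrt d$. For $q\ge2$, taking $h^{(0)}=0$ and $\eta=c\Delta/d$ again gives $O(d^2/\Delta^2)$ updates.

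*Proof sketch.* Let $w^*\in[-1,1]^d$ attain $\gamma^*$, and define
$$\Psi(z)=\frac1q\sum_{j=1}^d\sum_{r=1}^q|z_j-\theta_r/\eta|-\langle w^*,z\rangle.$$

**Lemma 3.2.** *For any $w^*\in[-1,1]^d$ we have $0\le\Psi(z)\le2\|z\|_1+\chi d/\eta$. For $a\in[-1,1]^d$ and $g\sim\mathcal N(0,I_d)$,*
$$\mathbb E\Psi(z+a+g)\le\Psi(z)-\langle a,w^*-Q(\eta z)\rangle+C_0\sum_{j=1}^dP_2(z_j),$$
*where $C_0$ is an absolute constant.*

At a violated point, the inner product is at least $\Delta$. The next lemma controls the last term. It holds even if the order is chosen with knowledge of all future noise.

**Lemma 3.3.** *Let $N\le\max\{1,d^2/D^2\}$ be a power of two, and let $\beta=1/q+2\chi\eta\sqrt N$. Fix $z^{(0)}$. For each sequence $\pi\in[n]^N$ of update indices, define $z^{(t)}(\pi)$ by (2), using the same noise for every $\pi$. Then, for an absolute constant $C_1$,*
$$\mathbb E\max_{\pi\in[n]^N}\sum_{t<N}\sum_{j=1}^dP_2\big(z_j^{(t)}(\pi)\big)\le C_1\beta d\sqrt N.$$

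A union bound over the $n^N$ sequences would be too costly. Instead, we telescope $P_2$ into the differences $P_{2L}-P_{4L}$ and split time into residue classes modulo $L$. On one class, (2) depends on $\pi$ only through $N/L$ count vectors. Finer scales have more possible counts. They also have smaller fluctuations, because each difference of kernels has integral zero. The sum over scales therefore converges.

Applying Lemma 3.3 to consecutive blocks of $N\asymp1+d^2/(q\Delta)^2$ updates shows that the last term in Lemma 3.2 costs at most $\Delta/2$ per update on average. Since $\Psi\ge0$, this gives (3). ∎

### 3.2 Sharpness

**Theorem 3.4.** *Let $q=1$.*

1. *For $C\le n\le2^d$, there is a sample with $\gamma^*\ge cD(n,d)$ on which every $w\in\{-1,1\}^d$ misclassifies a point.*
2. *If $4$ divides $d$, there is a two-point sample with a binary separator of margin $d/4$ on which the noiseless rule, started at zero with $\kappa\ge0$, never terminates.*

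The first statement is the usual probabilistic lower bound from discrepancy theory, written as a classification problem. The second holds because the noiseless rule cannot distinguish identical features. Both are proved in Appendix C.

### 3.3 Storage and networks

Let $b_n=\frac1n\mathbb E|\epsilon_1+\dots+\epsilon_n|$ for independent uniform signs $\epsilon_i$, so that $b_n\sim\sqrt{2/(\pi n)}$.

**Corollary 3.5.** *Let $x_1,\dots,x_n$ be independent and uniform on $\{-1,1\}^d$, with $n\le cd$. Let $q=1$ and $h^{(0)}=0$. With probability at least $1-2e^{-n}$ over the inputs, the following hold for every labeling and selection rule.*

1. *With $\kappa=0$, the rule classifies all points correctly after at most $Cn$ updates in expectation.*
2. *With $\kappa=b_nd-C\sqrt d$, it terminates after at most $Cd$ updates in expectation. No binary vector has margin above $b_nd+C\sqrt d$.*

The first statement gives a provable rule for the storage problem of Baldassi et al. (2007). By the second, the same rule attains the optimal margin to leading order as $n/d\to0$.

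Next consider the network
$$f(W,x)=\sum_{j=1}^m(-1)^j\phi(\langle w_j,x\rangle),\qquad \phi(u)=\max\{u,\nu u\},\qquad w_j=\operatorname{sgn}(h_j),$$
where $\nu\in(0,1]$ and we set $\phi'(0)=1$. Start from $h_j=0$. While some point has $y_if(W,x_i)\le1$, select one and add
$$\eta\big((-1)^j\phi'(\langle w_j,x_i\rangle)\,y_ix_i+g_j\big)$$
to each $h_j$, where the $g_j\sim\mathcal N(0,I_d)$ are fresh and independent.

**Theorem 3.6.** *Suppose that*
$$\nu\gamma^*\ge C\sqrt{d\Big(1+\frac{\log(2+n/d)}m\Big)}.$$
*Then the binary network reaches zero hinge loss after at most $Cd^2/(\nu\gamma^*)^2$ updates in expectation.*

The update bound is independent of the width, and logarithmic width removes the sample size from the margin condition. Both results are proved in Appendix D.

### 3.4 Comparison of results

Table 1 compares guarantees for binary weights. We call a method *local* if it processes one example at a time, predicts with its binary weights and stores only one state per weight.

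| Method | Data | Local | Margin $\gamma^*$ required |
|---|---|---|---|
| Senn and Fusi (2005) | separable | yes | fixed normalized margin |
| Baldassi et al. (2007) | random | yes | simulations only |
| Independent rounding of $w^*$ | arbitrary | no | $C\sqrt{d\log(2n)}$ |
| Linear programming and discrepancy rounding | arbitrary | no | $CD(n,d)$ |
| **Theorem 3.1** | arbitrary | yes | $CD(n,d)$ |
| Any method (Theorem 3.4) | worst case | either | more than $cD(n,d)$ |

*Table 1: conditions for finding a binary separator.*

Applying Theorem 3.1 to the points $\pm x_i$, all labeled $+1$, with $\kappa=-CD$ recovers Spencer's theorem. The rule returns a sign vector with $\max_i|\langle w,x_i\rangle|\le CD$. It uses no partial coloring, stores $O(d)$ real numbers, and accesses the data only by requesting a violated constraint.

## 4 Conclusion

With Gaussian noise in its latent updates, the straight-through perceptron satisfies the same mistake bound as the classical perceptron, up to a constant. Its loss of margin is of the order that binary weights force on every algorithm in the worst case. The proof needs no description of which points are violated at which times. It needs only a bound on the number of possible update counts.

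**Limitations and future work:** we have not optimized constants, and we do not improve the numerical densities reached by nonlocal algorithms. The latent weights are real and unbounded. Our results do not decide whether the noiseless rule succeeds on random patterns, and they do not cover mini-batches or non-leaky ReLU networks.

## Appendix A Supporting lemmas

Throughout this appendix, $N$ and $\beta$ are as in Lemma 3.3.

### A.1 Bounds on the kernels

**Lemma A.1.**

1. *The norm $\|P_v\|_\infty$ is nonincreasing in $v$, and $\|P_v\|_\infty\le\beta/\sqrt v$ for $0<v\le8N$.*
2. *If $v\le v'\le2v$, then $P_v\le\sqrt2\,P_{v'}$ pointwise.*
3. *If $u\ge2L>0$, then $|P_u'-P_{u+2L}'|\le CLu^{-3/2}P_{4u}$ pointwise.*

*Proof.* Monotonicity follows from $P_{v+s}=P_v*p_s$. For $q=1$, the bound in Statement 1 is immediate. For $q\ge2$, note that the sum of a unimodal density over a progression with spacing $\delta$ is at most its maximum plus $1/\delta$. Here $\delta=2/(q\eta)$, so for $v\le8N$,
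$$\|P_v\|_\infty\le\frac1{q\sqrt{2\pi v}}+\frac\eta2\le\frac\beta{\sqrt v}.$$

Statement 2 follows from $p_v\le\sqrt{v'/v}\,p_{v'}$.

For Statement 3, the heat equation gives $\partial_vp_v'=\frac12p_v'''$. The function $p_v'''$ equals $v^{-3/2}p_v$ times a fixed cubic polynomial in $x/\sqrt v$, so $|p_v'''|\le Cv^{-3/2}p_{2v}$. For $v\in[u,u+2L]\subset[u,2u]$, this is at most $Cu^{-3/2}p_{4u}$. Integrate over $v$ and average over the thresholds. ∎

### A.2 Counting update counts

For a power of two $L\le N/2$, define
$$H_L=\frac NL\log\binom{n+L}L.$$
Also define
$$S=\sum_{L}\Big(L^{-1/2}\log\binom{n+L}L\Big)^{1/2},$$
where the sum is over all such $L$. Write $T^\pi(t)$ for the count vector of the first $t$ entries of $\pi$.

**Lemma A.2.**

1. *Fix $r\in\{0,\dots,L-1\}$. As $\pi$ ranges over $[n]^N$, the tuple $\big(T^\pi(r+bL)\big)_{0\le b<N/L}$ takes at most $e^{H_L}$ values.*
2. *We have $NS^2\le Cd\sqrt N$.*

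*Proof.* The tuple is determined by its first entry and its successive differences. Each of these $N/L$ vectors has nonnegative integer entries with sum at most $L$. There are $\binom{n+L}L$ such vectors, which proves Statement 1.

If $N=1$, then $S=0$. Otherwise $\sqrt N\le d/D$, so it suffices to prove $S^2\le CD$. The binomial coefficient is at most $(2en/L)^L$ for $L\le n$, and at most $(2eL/n)^n$ for $L>n$. For $1\le M\le n$, summing over powers of two gives
$$\sum_{L\le M}L^{1/4}\sqrt{\log(2en/L)}\le CM^{1/4}\sqrt{\log(2en/M)},$$
$$\sum_{L>n}n^{1/2}L^{-1/4}\sqrt{\log(2eL/n)}\le Cn^{1/4}.$$

If $n\le d$, take $M=n$ to obtain $S^2\le C\sqrt n\le CD$.

If $n>d$, let $\omega=\log(2+n/d)>1$ and $M=d/\omega$. Then $N\le d^2/D^2=M\le n$, so
$$S^2\le C\sqrt{d/\omega}\,\log(2en\omega/d)\le C\sqrt{d\omega}=CD.\qquad∎$$

## Appendix B Convergence

### B.1 Proof of Lemma 3.2

The thresholds have mean zero and satisfy $|\theta_r|\le\chi$. By Jensen's inequality and the triangle inequality,
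$$|x|\le\frac1q\sum_r|x-\theta_r/\eta|\le|x|+\chi/\eta.$$
Together with $|\langle w^*,z\rangle|\le\|z\|_1$, this gives the bounds on $\Psi$.

Now consider scalars $x\in\mathbb R$, $|a|\le1$ and $g\sim\mathcal N(0,1)$. With $s=\operatorname{sgn}(x)$,
$$|x+a+g|=s(x+a+g)+2\big(-s(x+a+g)\big)_+.$$
Taking expectations and using the symmetry of $g$,
$$\mathbb E|x+a+g|\le|x|+sa+2\,\mathbb E(g+1-|x|)_+.$$
For $|x|\le1$, the last expectation is at most $2$. For $|x|>1$, it is at most $p_1(|x|-1)$. Since $(|x|-1)^2\ge x^2/2-1$, in both cases
$$\mathbb E|x+a+g|\le|x|+a\operatorname{sgn}(x)+C_0\,p_2(x).$$
Apply this with $x=z_j-\theta_r/\eta$, average over $r$ and sum over $j$. The linear part of $\Psi$ changes by $-\langle w^*,a\rangle$ in expectation, which completes the proof. ∎

### B.2 Proof of Lemma 3.3

Realize the partial sums of the noise as a standard $d$-dimensional Brownian motion $B$ at integer times. Let
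$$c^\pi(t)=z^{(0)}+\sum_iT_i^\pi(t)a_i,$$
which is deterministic for fixed $\pi$. For a variance $v\ge2$ and a real delay $\ell\ge0$, define
$$F_{v,\ell}(\pi)=\sum_{\substack{t\in\mathbb Z\\ \ell\le t<N}}\ \sum_{j=1}^dP_v\big(c_j^\pi(t)+B_j(t-\ell)\big),$$
$$\Lambda=\sup_{v\ge2,\ \ell\ge0}\ \mathbb E\max_\pi F_{v,\ell}(\pi).$$
The quantity in Lemma 3.3 is $\mathbb E\max_\pi F_{2,0}(\pi)$, so it suffices to bound $\Lambda$. Note that $0<\Lambda\le Nd$.

We first record two direct estimates. For fixed $\pi$ and $2\le v\le2N$, Lemma A.1(1) gives
$$\mathbb EF_{v,\ell}(\pi)=\sum_{t,j}P_{v+t-\ell}\big(c_j^\pi(t)\big)\le\beta d\sum_{b=0}^{N-1}(2+b)^{-1/2}\le2\beta d\sqrt N.\tag{4}$$
For $v\ge2N$, it gives the deterministic bound
$$0\le F_{v,\ell}(\pi)\le Nd\,\|P_{2N}\|_\infty\le\beta d\sqrt N.\tag{5}$$

Write $\overline F_{v,\ell}(\pi)=F_{v,\ell}(\pi)-\mathbb EF_{v,\ell}(\pi)$. The next lemma bounds a single scale in terms of $\Lambda$.

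**Lemma B.1.** *For every $\ell\ge0$ and every power of two $L\le N/2$,*
$$\mathbb E\max_\pi\big(\overline F_{2L,\ell}(\pi)-\overline F_{4L,\ell}(\pi)\big)\le C\big(\beta\Lambda\sqrt L\,H_L\big)^{1/2}.$$

*Proof.* For $r\in\{0,\dots,L-1\}$, let $I_r$ be the set of integers $t\in[\ell,N)$ with $t\equiv r\pmod L$. Define
$$Y_r(\pi)=L\sum_{t\in I_r}\sum_j(P_{2L}-P_{4L})\big(c_j^\pi(t)+B_j(t-\ell)\big),$$
and let $M_r(\pi)=Y_r(\pi)-\mathbb EY_r(\pi)$. Then
$$\overline F_{2L,\ell}-\overline F_{4L,\ell}=\frac1L\sum_rM_r.$$

*Martingale representation.* Fix $\pi$. By Itô's formula and the heat equation,
$$s\mapsto P_{v+t-\ell-s}\big(c_j^\pi(t)+B_j(s)\big)$$
is a martingale on $[0,t-\ell]$, and its integrand is its spatial derivative. Hence
$$M_r=\sum_j\int_0^NU_{r,j}(s)\,dB_j(s),$$
where, with $u=u(t,s)=2L+t-\ell-s$,
$$U_{r,j}(s)=L\sum_{\substack{t\in I_r\\ t-\ell>s}}\big(P_u'-P_{u+2L}'\big)\big(c_j^\pi(t)+B_j(s)\big).$$
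Lemma A.1(3) gives
$$|U_{r,j}(s)|\le CL^2\sum_{\substack{t\in I_r\\ t-\ell>s}}u^{-3/2}P_{4u}\big(c_j^\pi(t)+B_j(s)\big).\tag{6}$$
For fixed $s$, the values of $u$ lie in $[2L,2N]$ and are spaced $L$ apart. By Lemma A.1(1),
$$|U_{r,j}(s)|\le C\beta L^2\sum_{b\ge2}(bL)^{-2}\le C\beta.\tag{7}$$

*Quadratic variation.* Let $A_r(\pi)=\sum_j\int_0^NU_{r,j}(s)^2\,ds$. Bound one factor of $U_{r,j}$ by (7) and the other by (6). In the term indexed by $t$, substitute $\sigma=t-\ell-s$. This yields
$$A_r(\pi)\le C\beta L^2\sum_{t\in I_r}\sum_j\int_0^{t-\ell}\frac{P_{8L+4\sigma}\big(c_j^\pi(t)+B_j(t-\ell-\sigma)\big)}{(2L+\sigma)^{3/2}}\,d\sigma.$$
The sets $I_r$ partition the integers in $[\ell,N)$, and the condition $\sigma\le t-\ell$ is equivalent to $t\ge\ell+\sigma$. Therefore
$$\frac1L\sum_rA_r(\pi)\le C\beta L\int_0^N\frac{F_{8L+4\sigma,\ \ell+\sigma}(\pi)}{(2L+\sigma)^{3/2}}\,d\sigma.$$
Move the maximum over $\pi$ inside the integral, take expectations and use the definition of $\Lambda$. We obtain
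$$\mathbb E\max_\pi\frac1L\sum_rA_r(\pi)\le C\beta\sqrt L\,\Lambda.\tag{8}$$

*Union bound over counts.* Fix $\lambda>0$. The integrands are bounded by (7), so for each $\pi$,
$$\mathbb E\exp\Big(\lambda M_r(\pi)-\frac{\lambda^2}2A_r(\pi)\Big)=1.$$
The pair $(M_r(\pi),A_r(\pi))$ depends on $\pi$ only through $(T^\pi(t))_{t\in I_r}$. By Lemma A.2(1), there are at most $e^{H_L}$ distinct such pairs of random variables. Bounding the maximum of the exponentials by their sum and applying Jensen's inequality gives
$$\mathbb E\max_\pi\Big(M_r(\pi)-\frac\lambda2A_r(\pi)\Big)\le\frac{H_L}\lambda.$$
Combining this with (8),
$$
\begin{aligned}
\mathbb E\max_\pi\frac1L\sum_rM_r
&\le\frac1L\sum_r\mathbb E\max_\pi\Big(M_r-\frac\lambda2A_r\Big)+\frac\lambda2\,\mathbb E\max_\pi\frac1L\sum_rA_r\\
&\le\frac{H_L}\lambda+C\lambda\beta\sqrt L\,\Lambda.
\end{aligned}
$$
Optimizing over $\lambda$ proves the lemma. ∎

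We now sum over scales. If $v\in[2,2N]$ is a power of two, then for every $\pi$,
$$F_{v,\ell}=\mathbb EF_{v,\ell}+\overline F_{2N,\ell}+\sum_{v/2\le L\le N/2}\big(\overline F_{2L,\ell}-\overline F_{4L,\ell}\big),$$
where $L$ runs over powers of two. By (4), (5), Lemma B.1 and the definition of $S$,
$$\mathbb E\max_\pi F_{v,\ell}(\pi)\le3\beta d\sqrt N+CS\sqrt{\beta N\Lambda}.$$
Lemma A.1(2) extends this to all $v\in[2,2N]$ at the cost of a factor $\sqrt2$, and (5) covers larger $v$. Taking the supremum over $v$ and $\ell$,
$$\Lambda\le C\beta d\sqrt N+CS\sqrt{\beta N\Lambda}.$$
Since $\Lambda$ is finite, this implies $\Lambda\le C\beta(d\sqrt N+NS^2)$. Lemma A.2(2) completes the proof. ∎

### B.3 Proof of Theorem 3.1

We prove a slightly more general statement, which also applies to networks.

**Lemma B.2.** *Let $a_1,\dots,a_n,w^*\in[-1,1]^d$, and let Assumption 1 hold. Suppose that*
$$h^{(t+1)}=h^{(t)}+\eta(a_{i_t}+g^{(t)})$$
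*for all $t\ge0$, with the measurability conditions of Section 2.2. Let $\tau$ be a stopping time such that*
$$\langle a_{i_t},w^*-Q(h^{(t)})\rangle\ge\Delta\qquad\text{whenever }t<\tau.$$
*Then $\tau$ satisfies (3).*

*Proof.* Set $K=4C_0C_1$. Choose the constants in Assumption 1 so that $q\Delta\ge\sqrt2KD$ and $\chi\eta\le\Delta/(2Kd)$. Let $N$ be the smallest power of two with $\sqrt N\ge Kd/(q\Delta)$. Then either $N=1$, or
$$N<\frac{2K^2d^2}{q^2\Delta^2}\le\frac{d^2}{D^2}.\tag{9}$$
So Lemma 3.3 applies, and its bound satisfies
$$C_0C_1\beta d\sqrt N=\frac{KNd}4\Big(\frac1{q\sqrt N}+2\chi\eta\Big)\le\frac{N\Delta}2.$$

Let $R_t=C_0\sum_jP_2(z_j^{(t)})\ge0$. For each integer $k\ge0$, the noise from time $kN$ onwards is independent of $\mathcal F_{kN}$. The next $N$ selected indices form one of the sequences over which Lemma 3.3 maximizes. Applying that lemma conditionally, with starting point $z^{(kN)}$, gives
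$$\mathbb E\Big[\sum_{t=kN}^{(k+1)N-1}R_t\ \Big|\ \mathcal F_{kN}\Big]\le\frac{N\Delta}2.\tag{10}$$

Fix a horizon $t_0$ and let $\tau_0=\min\{\tau,t_0\}$. The event $\{kN<\tau_0\}$ belongs to $\mathcal F_{kN}$. Hence (10) implies
$$\mathbb E\sum_{t<\tau_0}R_t\le\frac{N\Delta}2\,\mathbb E\lceil\tau_0/N\rceil\le\frac\Delta2\big(\mathbb E\tau_0+N-1\big).$$
Summing the inequality of Lemma 3.2 up to the bounded stopping time $\tau_0$ gives
$$0\le\mathbb E\Psi(z^{(\tau_0)})\le\Psi(z^{(0)})-\Delta\,\mathbb E\tau_0+\frac\Delta2\big(\mathbb E\tau_0+N-1\big).$$
Thus
$$\mathbb E\tau_0\le N-1+\frac{2\Psi(z^{(0)})}\Delta.$$
The right side does not depend on $t_0$. Let $t_0\to\infty$, and use (9) together with the upper bound on $\Psi$ from Lemma 3.2. This proves (3). ∎

For Theorem 3.1, take $a_i=y_ix_i$ and let $w^*$ attain $\gamma^*$. Extend the process beyond termination by setting $i_t=1$ for $t\ge\tau$. For $t<\tau$, point $i_t$ is violated, so
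$$\langle a_{i_t},w^*-w^{(t)}\rangle\ge\gamma^*-\kappa\ge\Delta.$$
Lemma B.2 gives (3). In particular, $\tau$ is finite almost surely, and by definition no point is violated at time $\tau$. ∎

## Appendix C Sharpness

*Proof of Theorem 3.4.* All labels in this proof are $+1$.

For Statement 1 we use the standard lower bound on binomial tails. There are absolute constants $c_2,C_2>0$ such that
$$\mathbb P\big(\epsilon_1+\dots+\epsilon_k\le-s\sqrt k\big)\ge c_2e^{-C_2s^2}\qquad\text{for }0\le s\le\sqrt k.$$
Set
$$K=\max\{4,c_2^{-2}\},\qquad k=\min\{\lfloor d/2\rfloor,\lfloor n/K\rfloor\},\qquad s=c_3\sqrt{\log(n/k)}.$$
If $K\le n\le2^d$, then $k\ge1$. Depending on which term attains the minimum, either $\log(n/k)\le d\le3k$ or $n/k\le2K$. Hence a small absolute constant $c_3$ ensures both $s\le\sqrt k$ and $C_2c_3^2\le1/2$.

Draw $u_1,\dots,u_n$ independently and uniformly from $\{-1,1\}^k$. For a fixed $w'\in\{-1,1\}^k$, each event $\langle u_i,w'\rangle\le-s\sqrt k$ has probability at least $c_2\sqrt{k/n}$. The probability that none of these events occurs is at most $e^{-c_2\sqrt{nk}}\le e^{-k}$. Since $2^ke^{-k}<1$, some realization satisfies
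$$\min_i\langle u_i,w'\rangle\le-s\sqrt k\qquad\text{for every }w'\in\{-1,1\}^k.$$

Define
$$x_i=\Big(u_i,\ \frac{s}{2\sqrt k}\mathbf 1_k,\ \mathbf 0_{d-2k}\Big)\in[-1,1]^d.$$
The vector $(\mathbf 0_k,\mathbf 1_k,\mathbf 0_{d-2k})$ has margin $s\sqrt k/2$, whereas every binary vector has margin at most $-s\sqrt k/2$. Finally, $k\ge c\min\{n,d\}$ and $n/k\ge\max\{4,2n/d\}\ge2+n/d$. Therefore $s\sqrt k\ge cD$.

For Statement 2, take
$$x_1=\big(\mathbf 1_{d/2},\tfrac12\mathbf 1_{d/2}\big),\qquad x_2=\big(-\mathbf 1_{d/2},\tfrac12\mathbf 1_{d/2}\big).$$
A sign vector that is balanced on the first half and equals $+1$ on the second half has margin $d/4$. Without noise, the first $d/2$ latent coordinates start equal and remain equal. They therefore contribute $-d/2$ to the margin of one of the two points. The other coordinates contribute at most $d/4$, so some point is violated at every time. ∎

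## Appendix D Storage and networks

### D.1 Proof of Corollary 3.5

For $v\in\mathbb R^n$, define
$$b(v)=\mathbb E\Big|\sum_iv_i\epsilon_i\Big|,\qquad Z_v=\Big\|\sum_iv_ix_i\Big\|_1-d\,b(v).$$
The increment $Z_v-Z_{v'}$ is a sum of $d$ independent centered variables, each with subgaussian norm at most $C\|v-v'\|_2$. Its subgaussian norm is therefore at most $C\sqrt d\,\|v-v'\|_2$.

We use the following case of Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6). Suppose a process on the unit ball of $\mathbb R^n$ vanishes at zero and has increments of subgaussian norm at most $K\|v-v'\|_2$. Then its absolute value is at most $CK\sqrt n$ everywhere on the ball, with probability at least $1-2e^{-n}$.

By homogeneity and Khintchine's inequality $b(v)\ge c\|v\|_2$, on this event
$$|Z_v|\le C\sqrt{nd}\;b(v)\qquad\text{for all }v\in\mathbb R^n.\tag{11}$$

The minimax theorem gives
$$\gamma^*=\min_\lambda\Big\|\sum_i\lambda_iy_ix_i\Big\|_1,$$
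where $\lambda$ ranges over the probability simplex. The function $b$ is convex and invariant under permutations and sign changes. Its minimum over the simplex is thus $b_n$, attained at the uniform vector, and $c/\sqrt n\le b_n\le1/\sqrt n$. For $n\le cd$, (11) now yields, for every labeling,
$$|\gamma^*-b_nd|\le C\sqrt{nd}\,b_n\le C\sqrt d.$$

In this regime $D\le\sqrt{n\log3}$ and $\gamma^*\ge cd/\sqrt n$. For Statement 1, apply Theorem 3.1 with $\Delta=\gamma^*$, which satisfies Assumption 1 when $n/d$ is sufficiently small. For Statement 2, apply it with $\Delta$ equal to a sufficiently large multiple of $\sqrt d$. The upper bound on binary margins follows from $\gamma(w)\le\gamma^*$. ∎

### D.2 Proof of Theorem 3.6

Regard $W$ as a vector in $\mathbb R^{md}$. The noiseless part of every update has the form
$$a=\big((-1)^j\sigma_j\,y_ix_i\big)_{j\in[m]},\qquad i\in[n],\quad\sigma\in\{\nu,1\}^m.$$
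There are at most $n2^m$ such vectors, and all lie in $[-1,1]^{md}$.

Since $\phi(u)=u\phi'(u)$, the selected vector satisfies $\langle a,W\rangle=y_if(W,x_i)\le1$. Let $w^*$ attain $\gamma^*$, and put $W^*=((-1)^jw^*)_{j\in[m]}$. Then $\langle a,W^*\rangle\ge m\nu\gamma^*$. The hypothesis implies $m\nu\gamma^*\ge2$, so every update satisfies
$$\langle a,W^*-W\rangle\ge\Delta:=m\nu\gamma^*/2.$$
Moreover,
$$D(n2^m,md)^2\le md\big(m+\log(2+n/d)\big).$$
The hypothesis therefore gives Assumption 1 with $q=1$, dimension $md$ and $n2^m$ update vectors. Lemma B.2 yields
$$\mathbb E\tau\le\frac{C(md)^2}{\Delta^2}\le\frac{Cd^2}{(\nu\gamma^*)^2}.\qquad∎$$
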